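# Minimax rates for margin minus variance rule learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Margin minus variance (MMV) learning weights $n$ rules by maximizing the mean of the margin minus its variance under a $p$-norm constraint. We determine, up to absolute constants, how close a learner that outputs a weighted rule set can come to the best true MMV in the unit $p$-ball, in expectation and in the worst case. Let $n\ge64$, let there be $m\ge2$ examples, put $B=n^{1-1/p}$, and suppose that the best MMV is at most $\Gamma\in[1,B]$. For every $1\le p\le\infty$ the optimal shortfall has order $\min\{\Gamma,\,B\sqrt{\Gamma L/m},\,nB^2/m\}$. Here $L$ is an explicit factor that is at most logarithmic in $n$ and is bounded for fixed $p>1$. For fixed $p>1$ and large enough $n$ and $m$, we also determine the rates of the empirical MMV maximizer and of the best nonlinear predictor. The former loses a logarithmic factor on small samples, while the latter gains a polynomial factor on large samples when $\Gamma$ is constant. Our construction also yields the minimax rate of linear least squares with bounded data and a Euclidean constraint of radius at least one.

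**Keywords** Rule learning · Margins · Capacity control · Minimax rates · Lower bounds

## 1 Introduction

A weighted rule set classifies an instance by the sign of a weighted sum of rule outputs. Rückert and Kramer (2008) choose the weights to maximize the empirical mean of the margin minus its empirical variance. This criterion, MMV, can be computed in one pass over the data, and a large true MMV certifies a small classification error.

Their system constrains the $p$-norm of the weights, and they report that values of $p$ near two often predict best. Their risk bound, of order $\sqrt{\ln n/m}$, holds on the unit ball of the 1-norm. For other $p$ it is applied to a rescaled weight vector, whose MMV is not the quantity being optimized. It is therefore open how well MMV can be learned for $p>1$, and whether maximizing its empirical version is the best way to learn it.

We answer both questions. Consider $p=2$, with the best MMV bounded by a constant. Since there are $n$ parameters, one might expect the shortfall to decay like $n/m$. We show that no learner of weighted rule sets achieves this. The optimal rate is $\sqrt{n/m}$ throughout $n\le m\le n^3$, and it is $n^2/m$ afterwards. The empirical maximizer matches this rate on large samples, but it needs order $n\ln n$ examples to reach a small constant shortfall, where order $n$ suffice. The rate $n/m$ is attainable only by predictors that are not linear in the rules.

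The examples behind these bounds also apply to least squares. There they strengthen lower bounds of Shamir (2015) and of Vaškevičius and Zhivotovskiy (2023) to the optimal order.

Section 2 reviews earlier work. Section 3 states the three rates and describes learners that attain them. Section 4 compares the rates across norms and with the literature on least squares. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Related work

The risk bound of Rückert and Kramer (2008) rests on entrywise estimates of a mean vector and a covariance matrix. For weights of 1-norm at most $B$, this approach gives a shortfall of order $B^2\sqrt{\ln n/m}$. Fan et al. (2012) use the same argument for portfolio selection. Margin bounds such as those of Gao and Zhou (2013) and Larsen and Schalburg (2025) control the classification error rather than the MMV.

For the square loss and $p=1$, the optimal rates are those of convex aggregation (Tsybakov 2003), and empirical risk minimization attains them (Lecué 2013). Our result for $p=1$ is their analogue for MMV. The new behavior arises when the 1-norm of the weights may be large.

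The closest work concerns least squares in dimension $N$, with $\|x\|_2\le1$, $|y|\le1$ and weights of Euclidean norm at most $\rho\ge1$. Shamir (2015) proved a lower bound of order $\min\{1,\rho/\sqrt m,(N+\rho^2)/m\}$ for learners that output linear predictors. Vaškevičius and Zhivotovskiy (2023) showed that the constrained least squares estimator can have excess risk of order $N^{3/2}/m$ when $\rho$ has order $\sqrt N$ and $m$ is large. Both papers exploit rare examples with large feature vectors, and we borrow this idea. We know of no published lower bound of order $N\rho^2/m$.

Our upper bounds combine established tools. These are the self-bounding analysis of mirror descent (Srebro et al. 2010), offset inequalities (Liang et al. 2015), Maurey's sampling argument, a chaining bound of Guédon et al. (2008), and the predictor of Forster and Warmuth (2002). The lower bounds use the standard methods of Fano and Assouad and a coupon collector argument.

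## 3 Learning rates for MMV

### 3.1 The setting

An example is a pair $(x,y)$, where $x\in[-1,1]^n$ lists the rule outputs and $y\in\{-1,+1\}$ is the label. Put $z=yx$, with mean $\mu$ and covariance matrix $\Sigma$. For a matrix $A$ we write $A[u]=u^TAu$. The *true MMV* of a weight vector $w$ is
$$\gamma_w=w^T\mu-\Sigma[w].$$
The *empirical MMV* $\hat\gamma_w$ uses the sample mean and the unbiased sample covariance $\hat\Sigma$ of $m$ independent examples. If $\gamma_w>0$, Cantelli's inequality bounds the classification error by $1/(1+4\gamma_w)$.

Let $\mathcal B_p^n$ be the unit $p$-ball, let $1/p+1/q=1$, and put $B=n^{1/q}$. This is the largest 1-norm in $\mathcal B_p^n$. Define
$$\gamma^*=\max_{w\in\mathcal B_p^n}\gamma_w\in[0,B],\qquad \mathcal E(w)=\gamma^*-\gamma_w .$$
We call $\mathcal E(w)$ the *shortfall* of $w$. For $1\le\Gamma\le B$, let $\mathcal D_\Gamma$ be the set of distributions with $\gamma^*\le\Gamma$. The choice $\Gamma=B$ imposes no restriction. Learners may be randomized and may know $p$ and $\Gamma$.

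Rückert and Kramer state their risk bound on a ball but optimize over the sphere $\|w\|_p=1$. We use the ball. Our lower bounds for MMV also hold on the sphere, because each hard example contains two identical rules. Shifting weight between these rules moves any point of the ball to the sphere without changing a margin.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and a subscript $p$ allows dependence on $p$.

### 3.2 The limit for weighted rule sets

Put
$$M=\frac{\sqrt{\Gamma m}}{B},\qquad L=\min\Big\{q,\ \ln\Big(e+\frac nM\Big)\Big\}.$$

**Theorem 1** *Let $1\le p\le\infty$, $n\ge64$, $m\ge2$ and $1\le\Gamma\le B$. Then*
$$\inf_{\hat w}\sup_{D\in\mathcal D_\Gamma}\mathbf E\,\mathcal E(\hat w)\ \asymp\ \min\Big\{\Gamma,\ B\sqrt{\frac{\Gamma L}{m}},\ \frac{nB^2}{m}\Big\}=\Gamma\min\Big\{1,\frac{\sqrt L}{M},\frac n{M^2}\Big\}.\tag{1}$$
*The lower bound holds for rules with values $\pm1$ and for learners with arbitrary outputs in $\mathbb R^n$. The upper bound is attained with outputs in $\mathcal B_p^n$.*

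The quantity $M^2$ acts as an effective sample size. In the hard examples, the best rule set has constant margin except on an event of probability about $\Gamma/B^2$. On that event the margin drops by about $B$. Further rules can offset a little of this drop, but their weights must be estimated from the roughly $M^2$ rare examples. Each such weight costs about $B^2/m$.

### 3.3 The learning algorithms

The empirical maximizer attains (1) when $M\ge\sqrt n$. For smaller samples we use a one-pass gradient method, or the zero vector if the sample is too small to help.

Let $Q=\min\{\max(q,2),\,2+\ln n\}$, let $Q'$ be its conjugate exponent, and put $\|w\|=n^{1/Q}\|w\|_{Q'}$. For two independent examples $z,z'$, define
$$X=\frac{z-z'}{\sqrt2},\qquad G(w)=\frac{z+z'}2-2(w^TX)X .$$
Then $\mathbf E XX^T=\Sigma$ and $\mathbf EG(w)=\nabla\gamma_w$.

**Algorithm 1** One-pass MMV learning

1. Split the sample into $T=\lfloor m/2\rfloor$ pairs. Set $\eta=\min\{1/64,\,B\sqrt{Q/(\Gamma T)}\}$ and $S=0$.
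2. For $t=1,\dots,T$, let $w_t$ maximize $\eta S^Tw-\frac{Q-1}2\|w\|^2$ over $\mathcal B_p^n$. Then add $G(w_t)$, evaluated on pair $t$, to $S$.
3. Return the average of $w_1,\dots,w_T$.

The empirical maximizer itself is not optimal on small samples.

**Theorem 2** *There is an absolute constant $m_0$ with the following property. Let $p>1$, $n\ge64$, $m\ge m_0$ and $1\le\Gamma\le B$. Let $\hat w$ be any measurable choice of a maximizer of $\hat\gamma_w$ over $\mathcal B_p^n$. Then*
$$\sup_{D\in\mathcal D_\Gamma}\mathbf E\,\mathcal E(\hat w)\ \asymp_p\ \min\Big\{B\sqrt{\frac\Gamma m}+\frac{B^2\ln m}{m},\ \frac{nB^2}{m}\Big\}.\tag{2}$$

Fix $p>1$ and a sufficiently small $\epsilon>0$, and let $n$ grow. An expected shortfall of $\epsilon\Gamma$ then takes order $B^2/\Gamma$ examples with the best learner. With the empirical maximizer it takes order $(B^2/\Gamma)\ln n$.

### 3.4 Beyond weighted rule sets

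Any score function $f$ has an MMV, namely $\gamma(f)=\mathbf E[yf(x)]-\operatorname{Var}(yf(x))$. We keep the benchmark $\gamma^*$ but now allow the learner to output an arbitrary $f$.

**Theorem 3** *Let $p>1$, $n\ge64$, $B\ge3$, $m\ge2$ and $1\le\Gamma\le B$. Then*
$$\inf_{\hat f}\sup_{D\in\mathcal D_\Gamma}\mathbf E[\gamma^*-\gamma(\hat f)]\ \asymp_p\ \min\Big\{\Gamma,\ B\sqrt{\frac\Gamma m},\ \frac{n\Gamma^2}{m}\Big\}.\tag{3}$$

On large samples, insisting on a weighted rule set therefore costs a factor of order $(B/\Gamma)^2$. The lower bounds in Theorems 2 and 3 use rules with intermediate values in $[-1,1]$.

## 4 Comparison of the rates

### 4.1 The norm parameter

Table 1 evaluates (1) for three norms. For fixed $p>1$, the worst-case dependence on $B$ in the middle term is $B^{3/2}$, whereas the entrywise argument gives $B^2$. The middle term gives way to the last one only at $m\asymp n^2B^2/\Gamma$.

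**Table 1** The optimal shortfall of weighted rule sets is the minimum of the listed terms

| $p$ | Best MMV at most 1 | No restriction |
|---|---|---|
| $1$ | $1,\ \sqrt{\ln(e+n/\sqrt m)/m},\ n/m$ | the same |
| $2$ | $1,\ \sqrt{n/m},\ n^2/m$ | $\sqrt n,\ n^{3/4}/\sqrt m,\ n^2/m$ |
| $\infty$ | $1,\ n/\sqrt m,\ n^3/m$ | $n,\ n^{3/2}/\sqrt m,\ n^3/m$ |

### 4.2 Comparison to least squares

**Corollary 1** *Let $N\ge5$, $\rho\ge1$ and $m\ge1$. For every learner that outputs $\hat w\in\mathbb R^N$ there is a distribution with $\|x\|_2\le1$ and $y=\pm1$ such that*
$$\mathbf E(\hat w^Tx-y)^2-\min_{\|w\|_2\le\rho}\mathbf E(w^Tx-y)^2\ \gtrsim\ \min\Big\{1,\frac\rho{\sqrt m},\frac{N\rho^2}{m}\Big\}.$$

This is the minimax rate. Matching upper bounds come from the zero predictor, stochastic gradient descent (Srebro et al. 2010) and constrained least squares (Gonen and Shalev-Shwartz 2018).

For $\rho=\sqrt N$ and $m\ge N^3$ the rate is $N^2/m$. In this regime Shamir's bound for all linear learners is $N/m$. The bound of Vaškevičius and Zhivotovskiy, which concerns one estimator, is $N^{3/2}/m$.

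## 5 Discussion and conclusion

We have determined how well MMV can be learned by weighted rule sets for every $p$. For fixed $p>1$, better weight fitting can save a logarithmic factor over empirical maximization and no more, except on samples too small for any learner to do much better than the zero vector. Further gains require a different kind of predictor.

Rückert and Kramer observed little overfitting on toxicological data, even with far more rules than examples. Theorem 1 shows that for $p=2$ no distribution-free guarantee on the true MMV can explain this. It does not rule out other explanations, since our bounds concern the MMV and its error certificate, not the classification error itself. We have not determined how the constants in Theorems 2 and 3 depend on $p$, nor the rates for $\Gamma$ much smaller than one.

## Appendix: Proofs

### A family of hard distributions

Fix integers $d\ge1$ and $K\ge4$, and reals $\rho\ge1$ and $0<\pi\le1/2$. Put
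$$b=1+\frac\rho{16},\qquad \alpha=b\pi,\qquad \beta=\min\Big\{\frac1{100d},\sqrt{\frac{\ln K}{4m\pi}}\Big\},$$
and assume $\alpha\le1$. For $\kappa\in\{1,\dots,K\}^d$, draw $a=(a_0,(a_{jk})_{j\le d,k\le K})$ as follows.

- With probability $1-\pi$, let $a_0=\alpha$ and all $a_{jk}=0$.
- With probability $\pi$, let $a_0=\alpha-1$ and let the $a_{jk}$ be independent signs. Their mean is $\beta$ if $k=\kappa_j$ and $0$ otherwise.

Let $\Sigma_\kappa$ be the covariance of $a$, and let $\gamma_\kappa(v)$ be the mean minus the variance of $v^Ta$.

**Lemma 1** *(i) The function $\gamma_\kappa$ has a global maximizer $v^\kappa$ with $0\le v_0^\kappa\le\rho/8$ and $v^\kappa_{jk}=\tau\,\mathbf I[k=\kappa_j]$, where $0<d\tau\le\rho/140$. Its maximum $\gamma^\circ$ lies in $[0,\pi\rho^2/400]$. Neither $\tau$ nor $\gamma^\circ$ depends on $\kappa$.*

*(ii) Let $\kappa$ be uniform and let $\hat v$ be computed from $m$ draws of $a$. For every fixed $\lambda>0$,*
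$$\mathbf E\,\Sigma_\kappa[\hat v-\lambda v^\kappa]\gtrsim\lambda^2\rho^2\min\{\pi/d,\ d\ln K/m\}.$$

*Proof* Use $J=v_0-\beta\sum_jv_{j\kappa_j}$ as a coordinate in place of $v_0$. The mean of $v^Ta$ is $\pi(b-1)J+\pi b\beta\sum_jv_{j\kappa_j}$, and its variance is
$$\Sigma_\kappa[v]=\pi(1-\pi)J^2+\pi\sum_{j,k}v_{jk}^2-\pi\beta^2\sum_jv_{j\kappa_j}^2 .\tag{4}$$
The maximization separates over the coordinates. It gives
$$J=\frac{b-1}{2(1-\pi)},\qquad\tau=\frac{b\beta}{2(1-\beta^2)},\qquad\gamma^\circ=\frac{\pi(b-1)^2}{4(1-\pi)}+\frac{\pi db^2\beta^2}{4(1-\beta^2)} .$$
Part (i) follows from $b\le17\rho/16$, $d\beta\le1/100$ and $v^\kappa_0=J+d\beta\tau$.

For (ii), guess $\kappa_j$ by an index $k$ that maximizes $\hat v_{jk}$. A wrong guess implies $\sum_k(\hat v_{jk}-\lambda v^\kappa_{jk})^2\ge\lambda^2\tau^2/2$.

Condition on the other coordinates of $\kappa$. For each value of $\kappa_j$, the Kullback–Leibler divergence of the sample from a sample with no bias in block $j$ is at most $m\pi\beta^2\le\frac14\ln K$. By Fano's inequality, the guess is wrong with probability at least $3/4-\ln2/\ln K\ge1/4$.

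By (4), $\Sigma_\kappa[u]\ge\frac34\pi\sum_{j,k}u_{jk}^2$. The expectation in (ii) is thus at least $\frac3{32}\pi d\lambda^2\tau^2$. Finally, $\tau\ge\rho\beta/32$. □

### Proof of Theorem 1, lower bound

Choose $d\ge1$ and $K\ge4$ with $dK\le n/8$ and $\ln K\le2q$. Form one group of $n_0=2\lfloor n/4\rfloor\ge n/4$ rules, and $dK$ groups of $n_1=2\lfloor n/(8dK)\rfloor\ge n/(8dK)$ rules each. These use at most $3n/4$ rules.

Take $\rho=B$. Let $\alpha$ be the largest multiple of $2/n_0$ not exceeding $\min\{1/2,8\Gamma/B\}$, and put $\pi=\alpha/b$. Since $2/n_0\le8/n$ and $B\le n$, we have $\alpha\ge\Gamma/(4B)$. Hence
$$\frac{\Gamma}{5B^2}\le\pi\le\frac{128\,\Gamma}{B^2},\qquad\pi\le\frac12 .$$

To draw $z$, first draw $a$. Fill each group with a uniformly random sign pattern whose average is the corresponding coordinate of $a$. The even group sizes and the choice of $\alpha$ make this possible. Set all remaining rules equal to one independent fair sign. Let $y$ be another independent fair sign, and put $x=yz$. The passage from $a$ to $(x,y)$ does not depend on $\kappa$.

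Let $v(w)$ list the sums of $w$ over the groups. Then $\mathbf E[w^Tz\mid a]=v(w)^Ta$, so $\gamma_w\le\gamma_\kappa(v(w))$. Equality holds if $w$ is constant on each group and zero elsewhere. The vector of this form with $v(w)=v^\kappa$ satisfies
$$\|w\|_p\le v_0^\kappa n_0^{-1/q}+d\tau(dn_1)^{-1/q}\le\frac B8\cdot\frac4B+\frac B{140}\cdot\frac{8e^2}B\le1 .$$
Thus $\gamma^*=\gamma^\circ\le\Gamma$. Moreover, every $w\in\mathbb R^n$ satisfies
$$\mathcal E(w)\ge\gamma^\circ-\gamma_\kappa(v(w))=\Sigma_\kappa[v(w)-v^\kappa].$$
By Lemma 1, the minimax shortfall is at least a constant times
$$\Gamma\min\{1/d,\ d\ln K/M^2\}.$$

It remains to choose $d$ and $K$.

- If $M\le1$, take $d=1$ and $K=4$. The minimum is $1$.
- If $M\ge n/64$, take $d=\lfloor n/32\rfloor$ and $K=4$. The minimum is $\gtrsim n/M^2$.
- Otherwise take $K=\lfloor\min\{e^{2q},n/(16M)\}\rfloor\ge4$ and $d=\lceil M/\sqrt{\ln K}\rceil\le2M$. Then $dK\le n/8$ and $\ln K\gtrsim L$. The minimum is at least $\frac12\min\{1,\sqrt{\ln K}/M\}$. □

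### Proof of Theorem 1, upper bound

Fix $D\in\mathcal D_\Gamma$ and a maximizer $w^*$ of $\gamma_w$ over $\mathcal B_p^n$. Hölder's inequality and the choice of $Q$ give $\|w\|\le eB$ on $\mathcal B_p^n$. The dual norm satisfies $\|z\|_*\le\|z\|_\infty$.

By Ball et al. (1994), the inequality
$$\Big\|\frac{u+v}2\Big\|^2+\lambda^{-2}\Big\|\frac{u-v}2\Big\|^2\le\frac{\|u\|^2+\|v\|^2}2\tag{5}$$
holds with $\lambda^2=Q-1$. Consequently, $\frac{Q-1}2\|w\|^2$ is 1-strongly convex. Dually, independent centered vectors $Y_i$ satisfy $\mathbf E\|\sum Y_i\|_*^2\le(Q-1)\sum\mathbf E\|Y_i\|_*^2$.

For $w\in\mathcal B_p^n$ we have $\gamma^*\ge\gamma_{w/2}=\gamma_w/2+\Sigma[w]/4$. Together with $\|G(w)\|_\infty\le1+2\sqrt2\,|w^TX|$, this gives
$$\Sigma[w]\le2\gamma^*+2\mathcal E(w),\qquad\mathbf E\|G(w)\|_\infty^2\le2+16\Sigma[w]\le34\Gamma+32\mathcal E(w).\tag{6}$$

**Lemma 2** *Algorithm 1 has expected shortfall $\lesssim B\sqrt{\Gamma Q/m}+QB^2/m$.*

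*Proof* Write $G_t$ for the gradient in round $t$. The regret bound for a 1-strongly convex regularizer (Shalev-Shwartz 2012) gives
$$\s_{}\sum_tG_t^T(w^*-w_t)\le\frac{e^2QB^2}{2\eta}+\eta\sum_t\|G_t\|_*^2 .$$
Let $A$ be the average of $\mathbf E\,\mathcal E(w_t)$ over $t$. Concavity of $\gamma_w$ and (6) yield
$$A\le\frac{e^2QB^2}{2\eta T}+34\eta\Gamma+32\eta A .$$
Since $\eta\le1/64$, we obtain $A\le e^2QB^2/(\eta T)+68\eta\Gamma$. By concavity, the expected shortfall of the output is at most $A$. □

**Lemma 3** *Every empirical maximizer $\hat w$ over $\mathcal B_p^n$ satisfies*
$$\mathbf E\,\mathcal E(\hat w)\lesssim\min\Big\{\frac{nB^2}m,\ B\sqrt{\frac{\Gamma Q}m}+\frac{Q^5B^2\ln(em)}m\Big\}.$$
*If $\sqrt n\le M\le n$, then also $\mathbf E\,\mathcal E(\hat w)\lesssim\Gamma\sqrt L/M$.*

*Proof* Put $u=\hat w-w^*$ and $\zeta=\nabla\hat\gamma_{w^*}-\nabla\gamma_{w^*}$. First-order optimality of $\hat w$ gives $u^T\nabla\hat\gamma_{w^*}\ge2\hat\Sigma[u]$. Hence
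$$\mathcal E(\hat w)=-u^T\nabla\gamma_{w^*}+\Sigma[u]\le\zeta^Tu-2\hat\Sigma[u]+\Sigma[u]\le S_1+\tfrac43S_2,$$
where
$$S_1=\sup_{u\in2\mathcal B_p^n}\big\{\zeta^Tu-\tfrac13\Sigma[u]\big\},\qquad S_2=\sup_{u\in2\mathcal B_p^n}\big\{\Sigma[u]-\tfrac32\hat\Sigma[u]\big\}.$$

The statistics $\zeta$ and $\hat\Sigma$ are the averages of $G(w^*)-\mathbf EG(w^*)$ and of $XX^T$ over all pairs of examples. Such an average is the mean, over permutations of the sample, of averages over $T$ disjoint pairs (Hoeffding 1963). Since $S_1$ and $S_2$ are convex in these statistics, Jensen's inequality lets us assume that they are averages over $T$ independent pairs.

*The term $S_1$.* Let $V$ be the covariance of $G(w^*)$. As $|w^{*T}X|\le\sqrt2B$,
$$V[u]\le\Sigma[u]+8\,\mathbf E\big[(w^{*T}X)^2(u^TX)^2\big]\le17B^2\Sigma[u].$$
With $s=1/(51B^2)$, it follows that $S_1\le\sup_{u\in2\mathcal B_p^n}\{\zeta^Tu-sV[u]\}$. We bound this in three ways.

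First, drop the constraint on $u$. Writing $V^+$ for the pseudoinverse,
$$\mathbf ES_1\le\mathbf E\,V^+[\zeta]/(4s)\le n/(4sT)\lesssim nB^2/m .$$

Second, drop the quadratic term. By (6),
$$\mathbf ES_1\le2eB\,\mathbf E\|\zeta\|_*\lesssim B\sqrt{\Gamma Q/m}.$$

Third, suppose $\sqrt n\le M\le n$. Put $\ell=\ln(e+n/M)$ and $k=\lceil M/\sqrt\ell\rceil\le n$. Let $\mathcal N$ consist of the averages of $k$ vectors from $\{0,\pm2Be_1,\dots,\pm2Be_n\}$. Then $\ln|\mathcal N|\le k\ln(3en/k)\lesssim k\ell$.

Every $u\in2\mathcal B_p^n$ is a convex combination of these vectors. Sampling $k$ of them independently gives a random $\tilde u\in\mathcal N$ with mean $u$. Since $V_{jj}\le34\Gamma$, it satisfies $\mathbf EV[\tilde u]\le V[u]+136B^2\Gamma/k$. Therefore
$$S_1\le\max_{u\in\mathcal N}\{\zeta^Tu-sV[u]\}+3\Gamma/k .$$
For $u\in\mathcal N$, the variable $Y=u^T(G(w^*)-\mathbf EG(w^*))$ has $|Y|\le20B^2\le1/s$. Hence $\mathbf Ee^{sY}\le e^{s^2V[u]}$, and the expected maximum is at most $\ln|\mathcal N|/(sT)$. As $\ell\lesssim M^2$, we obtain $\mathbf ES_1\lesssim\Gamma\sqrt\ell/M$.

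*The term $S_2$.* We use the following result of Guédon et al. (2008). If a norm satisfies (5), then for fixed $X_1,\dots,X_T$ and independent random signs $\epsilon_i$,
$$\mathbf E\sup_{\|u\|\le1}\Big|\sum_i\epsilon_i(u^TX_i)^2\Big|\lesssim\lambda^5\sqrt{\ln(eT)}\,\max_i\|X_i\|_*\sup_{\|u\|\le1}\Big(\sum_i(u^TX_i)^2\Big)^{1/2}.\tag{7}$$
Their constant is $\lambda^4$ times the type-2 constant of the dual norm, which is $O(\lambda)$.

For $r>0$ define
$$\|u\|_{(r)}^2=\frac{\|u\|^2}{(2eB)^2}+\frac{\Sigma[u]}{r^2},\qquad Z_r=\sup_{\|u\|_{(r)}\le1}\big|\hat\Sigma[u]-\Sigma[u]\big| .$$
This norm also satisfies (5) with $\lambda^2=Q-1$. On its unit ball, $|u^TX|\le8B$ and $\Sigma[u]\le r^2$. Symmetrization followed by (7), or by the contraction inequality, gives respectively
$$\mathbf EZ_r\lesssim Q^{5/2}B\sqrt{\ln(em)/m}\,\sqrt{r^2+\mathbf EZ_r},\qquad\mathbf EZ_r\lesssim Br\sqrt{n/m}.$$
Put $r_0^2=C(B^2/m)\min\{n,Q^5\ln(em)\}$ for a large absolute constant $C$. Then $\mathbf EZ_r\le r^2/12$ for all $r\ge r_0$.

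The functions $(u^TX)^2$ are bounded by $64B^2$ and have variance at most $64B^2r^2$. By Talagrand's inequality (Bousquet 2002), with probability at least $1-e^{-t}$,
$$Z_r\le2\,\mathbf EZ_r+O\big(Br\sqrt{t/m}+B^2t/m\big).$$
So $\Pr[Z_r>r^2/3]\le e^{-cmr^2/B^2}$ for $r\ge r_0$, with an absolute constant $c>0$.

If $Z_r\le r^2/3$, then every $u\in2\mathcal B_p^n$ satisfies $\Sigma[u]-\hat\Sigma[u]\le(r^2+\Sigma[u])/3$. This means $S_2\le r^2/2$. Integrating the tail bound gives $\mathbf ES_2\lesssim r_0^2$, and the first claim follows.

If $\sqrt n\le M\le n$, then $m\le n^4$. Hence $r_0^2\lesssim\Gamma(\ln n)^6/M^2\lesssim\Gamma/M$. The second claim follows because $\min\{Q,\ell\}\le2L$. □

We now assemble the upper bound in (1).

- If $M\le\sqrt n$, then $Q\lesssim L$ and $n/M^2\ge1$. Use the zero vector when $M\le\sqrt Q$, and Algorithm 1 otherwise.
- If $\sqrt n\le M\le n$, then $\sqrt L/M\lesssim n/M^2\le1$. Use the second claim of Lemma 3.
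- If $M\ge n$, the minimum in (1) is $nB^2/m$. Use the first claim of Lemma 3. □

### Proof of Theorem 2

The upper bound is Lemma 3, since $Q\le2q$. For the lower bound, we first show that if $B$ and $m$ are at least a large absolute constant $m_0$, then some $D\in\mathcal D_1$ has
$$\mathbf E\,\mathcal E(\hat w)\gtrsim\frac{B^2\ln\min\{B,m\}}m .\tag{8}$$

Let $N$ be the largest power of two not exceeding $\sqrt{\min\{B,m\}}$. Repeat each column of an $N\times N$ Hadamard matrix $\lfloor n/N\rfloor$ times, and pad with zeros. The rows $h_1,\dots,h_N\in\{-1,0,1\}^n$ are orthogonal and have $h_j^Th_j\ge n/2$. Put $h_0=0$.

Define $\pi$ by $(1-\pi)^m=1/(2N)$. For large $m_0$,
$$\frac1m\le\frac{\ln(2N)}{2m}\le\pi\le\frac{\ln(2N)}m,\qquad N\pi\le\frac12 .$$
Let $I$ take each value $1,\dots,N$ with probability $\pi$, and the value $0$ otherwise. Set
$$z=\frac1{2m}\sum_{j=1}^Nh_j+\frac12h_I\in[-1,1]^n,$$
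and let $x=yz$ for an independent fair sign $y$.

With $t_j=w^Th_j/2$, the margin of $w$ is $\frac1m\sum_jt_j+t_I$. Let $f_0,\dots,f_N$ be either the true probabilities or the sample frequencies of $I$. The corresponding variance is at least $f_0\sum_jf_jt_j^2$. So if $f_0\ge1/2$, the corresponding MMV is at most
$$\sum_{j=1}^N\Big[\Big(\frac1m+f_j\Big)t_j-\frac12f_jt_j^2\Big].\tag{9}$$
A summand with $f_j\ge1/m$ is at most $2f_j|t_j|-f_jt_j^2/2\le2f_j$. In particular, $\gamma^*\le2N\pi\le1$.

Let $U$ count the values $1,\dots,N$ missing from the sample. Then $\mathbf EU=1/2$ and $\mathbf EU(U-1)\le1/4$. Thus $\Pr[U=1]\ge\mathbf E[U-U(U-1)]\ge1/4$.

Let $W$ count the examples with $I\ne0$. By Markov's inequality, with probability at least $7/8$,
$$W\le8N\ln(2N)\le\min\{m/2,\,B/16\}.$$
Both events hold with probability at least $1/8$. Assume that they do, and let $i$ be the missing value.

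By (9), every $w$ satisfies $\hat\gamma_w\le(t_i+2W)/m$. The feasible vector $(B/n)h_i$ has the same margin on all training examples, and this margin is at least $B/(4m)$. Hence every empirical maximizer has $t_i\ge B/4-2W\ge B/8$. Applying (9) with the true probabilities gives, for large $m_0$,
$$\gamma_{\hat w}\le2N\pi+2\pi t_i-\pi t_i^2/2\le-\pi B^2/256 .$$
Since $\gamma^*\ge0$ and $\mathcal E(\hat w)\ge0$ always, (8) follows.

It remains to combine (8) with Theorem 1.

- If $B<m_0$, then $n$ is bounded in terms of $p$. Theorem 1 gives a shortfall $\gtrsim1/m\gtrsim_pnB^2/m$.
- If $m>n^4$, then $M\ge n$, and Theorem 1 gives $nB^2/m$.
- Otherwise $\ln m\le4q\ln B$, so (8) gives a shortfall $\gtrsim_pB^2\ln m/m$. If $M\le1$, this dominates $B\sqrt{\Gamma/m}$. If $M>1$, Theorem 1 also gives $\min\{B\sqrt{\Gamma/m},nB^2/m\}$.

In each case we obtain the lower bound in (2). □

### Proof of Theorem 3

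Expanding the square shows that
$$\gamma(f)=\max_{c\in\mathbb R}\Big\{c-\tfrac14-\mathbf E(f(x)-cy)^2\Big\},\tag{10}$$
with the maximum at $c=\mathbf E[yf(x)]+1/2$.

*Upper bound.* Theorem 1 supplies the first two terms of (3). For the third, put $\ell^*=\inf_w\mathbf E(w^Tx-y)^2$. From $T$ examples, the learner of Forster and Warmuth (2002) produces a predictor with expected square loss at most $\ell^*+O(n/T)$, for any distribution with $|y|\le1$. Clip this predictor to $[-1,1]$, which does not increase its loss. Call the result $f$ and its loss $\ell$.

Let $\hat\ell$ be the loss of $f$ on $T$ further examples. Given $f$, its variance is at most $4\ell/T$. Let $\hat c$ minimize $c^2\hat\ell-c$ on $[0,4\Gamma]$, and output $\hat cf$.

Let $c_0$ minimize $F(c)=c^2\ell-c$ on the same interval, and put $\Delta=F(\hat c)-F(c_0)$. The two optimality conditions give
$$\ell(\hat c-c_0)^2\le\Delta\le8\Gamma\,|\ell-\hat\ell|\,|\hat c-c_0| .$$
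Hence $\Delta\le64\Gamma^2(\ell-\hat\ell)^2/\ell$, and $\mathbf E\Delta\le256\Gamma^2/T$. If $\ell=0$, then $\Delta=0$.

By (6), $c^*=\mu^Tw^*+1/2$ lies in $[1/2,4\Gamma]$. By (10),
$$\gamma^*\le c^*-\tfrac14-c^{*2}\ell^*,\qquad\gamma(\hat cf)\ge-F(\hat c)-\tfrac14\ge c^*-\tfrac14-c^{*2}\ell-\Delta .$$
Subtracting and taking expectations gives $O(n\Gamma^2/m)$.

*Lower bound.* Let $1\le d\le n/2$. Use $\lfloor n/2\rfloor$ copies of a rule $x_0$ and $\lfloor n/(2d)\rfloor$ copies of each of $x_1,\dots,x_d$. Set any remaining rules to zero. Weights of modulus at most $B/n$ lie in $\mathcal B_p^n$. They realize all scores $v_0x_0+\sum_jv_jx_j$ with $|v_0|\le B/4$ and $|v_j|\le B/(4d)$. Put
$$\pi=\min\Big\{1,\frac4\Gamma\Big\},\qquad\beta=\min\Big\{\frac1{12\sqrt d},\ \frac B{4d\Gamma},\ \frac1{4\sqrt{m\pi}}\Big\}.$$
For $\epsilon\in\{\pm1\}^d$, define a distribution as follows.

- With probability $1-\pi$, let $x_0=y$ be a fair sign and $x_1=\dots=x_d=0$.
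- With probability $\pi$, let $x_0=0$ and let $s=(x_1,\dots,x_d)$ be uniform on $\{\pm1\}^d$. The label has mean $\theta(s)$, which is $\beta\epsilon^Ts$ clipped to $[-1/2,1/2]$.

Since $(|t|-1/2)_+\le t^2$, the clipping error satisfies
$$\delta:=\mathbf E_s(\beta\epsilon^Ts-\theta)^2\le3d^2\beta^4\le d\beta^2/48 .$$

The quantity $\nu=\mathbf E\operatorname{Var}(y\mid x)$ lies in $[3\pi/4,\pi]$ and does not depend on $\epsilon$. Put $\bar c=1/(2\nu)$ and $\bar\gamma=1/(4\nu)-1/4$. Then $\bar\gamma\le\Gamma$, $\bar c\le\min\{\Gamma,B/4\}$ and $\pi\bar c^2\ge\Gamma/16$. By (10),
$$\bar\gamma-\gamma(f)=\min_c\big\{\nu(c-\bar c)^2+\mathbf E(f-c\,\mathbf E[y\mid x])^2\big\}.\tag{11}$$
In particular, the distribution belongs to $\mathcal D_\Gamma$. The feasible score $\bar c(x_0+\beta\sum_j\epsilon_jx_j)$ shows that $\gamma^*\ge\bar\gamma-\pi\bar c^2\delta$.

For arbitrary $f$, (11), the bound $|\theta|\le1/2$ and Bessel's inequality give
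$$\bar\gamma-\gamma(f)\ge\frac\pi2\mathbf E_s(f-\bar c\theta)^2\ge\frac\pi4\sum_j\big(\mathbf E_s[fs_j]-\bar c\beta\epsilon_j\big)^2-\frac\pi2\bar c^2\delta .$$

Flipping one $\epsilon_j$ changes $\theta$ by at most $2\beta$. The two laws of the sample then have Kullback–Leibler divergence at most $\frac{16}3m\pi\beta^2\le\frac13$. Let $\epsilon$ be uniform. By Pinsker's inequality, any guess of $\epsilon_j$ is wrong with probability at least $1/4$. Hence
$$\mathbf E[\gamma^*-\gamma(\hat f)]\ge\pi\bar c^2\Big(\frac{d\beta^2}{16}-\frac32\delta\Big)\ge\frac{\pi\bar c^2d\beta^2}{32}\gtrsim\min\Big\{\Gamma,\frac{B^2}{d\Gamma},\frac{d\Gamma^2}m\Big\}.$$
Take for $d$ the integer in $[1,n/2]$ closest to $B\sqrt m/\Gamma^{3/2}$. Since $B\ge\Gamma$, this gives (3). □

### Proof of Corollary 1

Apply Lemma 1 with $K=4$, $\pi=1/(4\rho^2)$ and $4d+1\le N$. Let
$$z=\Big(\frac{a_0}{\sqrt2},\Big(\frac{a_{jk}}{\sqrt{8d}}\Big)_{j,k}\Big),$$
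padded with zeros. Put $x=yz$ for an independent fair sign $y$. Then $\|x\|_2\le1$. The square loss of $w$ is $\mathbf E(v^Ta-1)^2$, where $v_0=w_0/\sqrt2$ and $v_{jk}=w_{jk}/\sqrt{8d}$.

Write $\mu_\kappa=\mathbf Ea$. Optimality of $v^\kappa$ gives $2\Sigma_\kappa v^\kappa=\mu_\kappa$ and $\mu_\kappa^Tv^\kappa=2\gamma^\circ$. So $\lambda v^\kappa$ solves the normal equations of least squares for $\lambda=2/(1+4\gamma^\circ)\in[1,2]$.

The corresponding $w$ has Euclidean norm at most $2(\sqrt2\,v_0^\kappa+\sqrt8\,d\tau)\le\rho$. The excess loss of any $v$ is
$$(\Sigma_\kappa+\mu_\kappa\mu_\kappa^T)[v-\lambda v^\kappa]\ge\Sigma_\kappa[v-\lambda v^\kappa].$$
By Lemma 1, its expectation is $\gtrsim\min\{1/d,\,d\rho^2/m\}$ for every learner. Take for $d$ the integer in $[1,(N-1)/4]$ closest to $\sqrt m/\rho$. □
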